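# The Exchange Rate Between Model Pruning and Quantization in Federated Learning with Analytic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless federated learning (FL) schemes choose the pruning ratio $\rho$ and the quantization bit width $q$ from upper bounds in which the two errors add. We determine how they combine in the minimax sense. We assume that the models lie in a ball, that the losses are analytic on a fixed complex neighborhood of it, and that the number $J$ of weights is at least a constant times the logarithm of the inverse upload precision. Pruning then raises this precision to a power $\omega(\rho)\in(0,1)$, a harmonic measure of the interval $[-\sqrt{1-\rho},\sqrt{1-\rho}]$ in an ellipse. Under fixed-range nearest rounding, the smallest stationarity gap that can be guaranteed is $(\sqrt J\,2^{-q})^{\omega(\rho)}$. Under stochastic rounding with $2^q\ge1+\sqrt J$, the minimax excess loss of convex problems after $N$ uploads per device is $N^{-\omega(\rho)/2}$. Both laws hold up to constants and an arbitrarily small change of the exponent. The lower bounds cover every adaptive pruning and device selection rule, and an explicit algorithm attains them. We also prove an asymptotically exact Remez inequality for pruned models.**

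***Index Terms*—Federated learning, model pruning, quantization, minimax rates, analytic continuation, Remez inequality.**

## I. Introduction

In federated learning (FL), a device that cannot process the full model in time can train a pruned copy and upload a quantized update. Li, Gao, Chiasserini, and Deng [1] ask how the pruning ratio $\rho$ and the bit width $q$ jointly determine the learning error. Their convergence bound contains a term proportional to $\rho+\mathrm{const}\cdot(2^q-1)^{-2}$, which they minimize under latency and bandwidth constraints.

In such a bound, no number of bits compensates for a pruned weight. An upper bound for one algorithm cannot tell us whether this is a real limitation. We show that for analytic losses in high dimension it is not. Bits compensate for pruning at a definite exchange rate, and we compute that rate.

### A. Related Works

Pruning has been optimized together with wireless resources in [1], [2]. Nearest and stochastic rounding for FL were analyzed in [3]. Analyses of submodel training leave a residual error in the full objective [4], [5]. Shulgin and Richtárik [6] showed that this residual is irreducible for independent subnetwork training, even on quadratics. These results concern particular algorithms. Lower bounds for all algorithms are known for quantized gradients [7], [8], but there the gradients are evaluated at unpruned models.

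The closest mathematical results concern extrapolation. An analytic function of one variable that is known to precision $\varepsilon$ can be continued with an error that is a fractional power of $\varepsilon$ [9], [10]. Chebyshev polynomials govern the growth of a polynomial outside a symmetric convex body [11]. Dimension-free Remez inequalities are known for product sets [12]. Pruned models form a union of coordinate subspaces, which has measure zero and is neither convex nor a product. To our knowledge, its sharp extrapolation exponent has not been determined before.

Our proofs borrow several ideas:

- the keep probabilities of Wangni *et al.* [13], which are related to the $k$-support norm [14];
- adding noise and extrapolating it away [15];
- Lindeberg's replacement method, as used in [16];
- bounding a linear program for an estimator through complex analysis [17];
- truncating a Taylor series after a conformal map [18].

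### B. Challenges and Contributions

A line through a dense model typically contains only finitely many pruned models, so one-variable continuation does not apply directly. We construct a one-parameter family of *random* models whose average gradient is analytic in the parameter. On a subinterval, this average can be measured with pruned models alone. In the worst case the subinterval is as long as a simple lower bound permits. Our contributions are as follows.

- For analytic losses on a ball and sufficiently many weights, we determine the minimax error exponent under device-dependent pruning ratios, bit widths, and upload budgets. This covers the rate for convex losses (Theorem 1) and the nearest-rounding floor for non-convex losses (Theorem 2).
- We give an explicit estimator of the full gradient from pruned models. Its exponent improves when the current model is compressible (Theorem 3).
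- For polynomials of fixed degree $n$ and $J\to\infty$, we show that the worst-case amplification from pruned models to the whole ball tends to the Chebyshev value $T_n(1/\sqrt{1-\rho})$. We also find the amplification at every unit vector (Theorem 4).

Section II gives the system model, and Section III states the minimax results. Section IV constructs the estimator. Section V evaluates the exponent, and Section VI concludes.

## II. System Model

A server and $K$ devices minimize $F=\frac1K\sum_kF_k$ over a Euclidean ball in $\mathbb R^J$. After rescaling, this is the closed unit ball $\mathbb B$. The local losses $F_k$ need not be related. On $\mathbb C^J$, $\|\cdot\|$ is the Hermitian norm and $\langle z,v\rangle=\sum_jz_jv_j$. We write $T_n$ for the Chebyshev polynomial of degree $n$ and $\odot$ for the entrywise product.

### A. Model Pruning

A *query* with pruning ratio $\rho\in(0,1)$ is a pair $(x,m)$ such that

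$$m\in\{0,1\}^J,\qquad \sum_jm_j\le(1-\rho)J,\qquad x=x\odot m\in\mathbb B. \tag{1}$$

We call $x$ a *pruned model*. Device $k$ accepts only queries with ratio $\rho_k$. The server chooses both the mask and the retained values, some of which may be zero. This includes every importance criterion and every rescaling that stays in $\mathbb B$.

### B. Model Quantization

Given $(x,m)$, device $k$ computes one stochastic gradient $g$ at $x$. It uploads $m\odot g$, with each entry rounded to a multiple of $1/(2^{q_k}-1)$ in $[-1,1]$. This is the grid used in the experiments of [1]. The device uses either *nearest rounding* or unbiased *stochastic rounding* to a neighboring level [3]. The rounding error has norm at most

$$\delta_k=\frac{\sqrt J}{2^{q_k}-1}. \tag{2}$$

### C. Learning Process

A *scheme* runs for finitely many rounds. It selects devices and queries as arbitrary randomized functions of the past. On every instance, the expected number of uploads from device $k$ is at most an integer $N_k$. The scheme outputs $\hat w\in\mathbb B$, which need not be pruned.

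For convex $F$, we measure the excess loss $F(\hat w)-\min_{\mathbb B}F$. In general, we measure the stationarity gap

$$\operatorname{Gap}(w)=\max_{x\in\mathbb B}\langle\nabla F(w),w-x\rangle .$$

It vanishes exactly at the constrained stationary points. For convex $F$, it is at least the excess loss.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

For $a>0$, define the Bernstein ellipse and its analogue for the ball:

$$E_a=\{\cos\phi:|\operatorname{Im}\phi|<a\},\qquad \mathcal D_a=\{z\in\mathbb C^J:\langle z,v\rangle\in E_a\text{ for all real unit }v\}.$$

The ellipse has semi-axes $\cosh a$ and $\sinh a$. The domain $\mathcal D_a$ contains $\mathbb B$ and lies within distance $e^a-1$ of it.

**Assumption 1** (Analytic Losses). *Each $\nabla F_k$ extends holomorphically to $\mathcal D_a$, with norm at most $1$.*

**Assumption 2** (Unbiased and Bounded Gradients). *Given the past and the server's random choices, the stochastic gradient of device $k$ at $x$ has mean $\nabla F_k(x)$ and norm at most $1$.*

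Every loss that is real-analytic near $\mathbb B$ satisfies Assumption 1 for some $a$ after scaling. Often $a$ and the scaling do not depend on $J$. For logistic regression with features of norm at most $X$, it suffices that $X\sinh a\le\pi/2$.

The same independence holds for fully connected tanh networks of fixed depth with bounded data and squared loss. Indeed, a small complex perturbation of the weights moves each layer's preactivations by a proportional amount in norm, whatever the width. ReLU networks are not covered.

Smoothness alone would not suffice. The vector $w^\circ=J^{-1/2}(1,\dots,1)$ is at distance at least $\sqrt\rho$ from all pruned models, so a smooth bump around it is invisible at any bit width.

**Definition 1** (Exchange Rate). Let $I=[-\sqrt{1-\rho},\sqrt{1-\rho}]$. Let $h$ be the harmonic function on $E_a\setminus I$ with boundary values $1$ on $I$ and $0$ on $\partial E_a$. Set $\omega(\rho)=h(1)\in(0,1)$.

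The *precision* of device $k$ is

$$\varepsilon_k=\begin{cases}\max\{\delta_k,N_k^{-1/2}\},&\text{nearest rounding},\\ N_k^{-1/2},&\text{stochastic rounding}.\end{cases} \tag{3}$$

Fix $0<\gamma<\min_k\omega(\rho_k)$ and put

$$\mathcal E_\pm=\frac1K\sum_{k=1}^K\varepsilon_k^{\,\omega(\rho_k)\pm\gamma}. \tag{4}$$

In Theorems 1 and 2, the constant $C$ depends only on $a$, $\gamma$, $K$, and the pruning ratios.

**Theorem 1.** *Suppose that $\delta_k\le1$, $\varepsilon_k\le1/2$, and $J\ge C\ln(1/\varepsilon_k)$ for all $k$. Then*

$$C^{-1}\mathcal E_+\le\inf_{\text{schemes}}\ \sup\ \mathbb E\Big[F(\hat w)-\min_{\mathbb B}F\Big]\le C\,\mathcal E_-, \tag{5}$$

*where the supremum is over convex losses and stochastic gradients satisfying Assumptions 1 and 2. The lower bound does not need the condition $J\ge C\ln(1/\varepsilon_k)$.*

*Proof:* See Appendix A.

**Theorem 2.** *Let Assumptions 1 and 2 hold, without convexity, and let $\delta_k\le1$. In (4), take any $\varepsilon_k\in(0,1/2]$ with $J\ge C\ln(1/\varepsilon_k)$, and with $\varepsilon_k\ge\delta_k$ for devices that use nearest rounding. Then a scheme with $\lceil\mathcal E_-^{-2}\rceil\lceil\varepsilon_k^{-2}\rceil$ uploads from device $k$ achieves*

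$$\mathbb E\operatorname{Gap}(\hat w)\le C\,\mathcal E_-.$$

*If all devices use nearest rounding and $\varepsilon_k=\delta_k$, then every scheme, with any number of uploads, has worst-case expected gap at least $C^{-1}\mathcal E_+$.*

*Proof:* See Appendix B.

**Remark 1.** Under nearest rounding, each additional bit is asymptotically worth $\omega(\rho)$ bits of final accuracy. Under stochastic rounding, pruning changes the convex rate from $N^{-1/2}$ to $N^{-\omega(\rho)/2}$. The lower bound in the latter case holds even if the server sees the unquantized gradients. It therefore also covers error feedback and multiple local steps on pruned models, with $N_k$ counting gradient evaluations. The floor in terms of $\delta_k$ is specific to the fixed grid.

### B. Problem Formulation

Consider nearest rounding, static channels, and the latency model of [1]. Let $V_k$ be the computation time of the full model, $R_k$ the rate with the full band, and $l_k$ the bandwidth share. Let the pairs $(\rho_k,q_k)$ range over a finite menu that satisfies the hypotheses above.

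An average of $K$ positive terms is within a factor $K$ of the largest. Optimizing the exponent of the minimax floor therefore gives

$$\begin{aligned}\mathbf{P1}\quad\max_{\rho_k,q_k,l_k}\ &\min_k\ \omega(\rho_k)\log_2(1/\delta_k)\\ \text{s.t.}\ &(1-\rho_k)\Big(V_k+\frac{J(q_k+1)}{l_kR_k}\Big)\le T^{\max},\qquad l_k>0,\qquad\sum_kl_k\le1 .\end{aligned}$$

This problem can be solved exactly. For a target value, each device takes the pair that meets the target with the smallest bandwidth share. The target is feasible if and only if these shares sum to at most one. Binary search over the finitely many candidate values finds the optimum.

## IV. Gradient Estimation from Pruned Models

### A. Keep Probabilities

For $w\in\mathbb B$ and a budget $B>0$, consider

$$\min\Big\{\sum_{j:w_j\ne0}w_j^2\Big(\frac1{p_j}-1\Big):\ p\in[0,1]^J,\ \sum_jp_j\le B\Big\}. \tag{6}$$

If $w$ has at most $B$ nonzero entries, the indicator of its support is optimal, and we set $\tau=0$. Otherwise the KKT conditions give $p_j=\min\{1,|w_j|/\tau\}$, where $\tau>0$ satisfies $\sum_jp_j=B$ [13]. In both cases $\tau\le\sqrt J/B$.

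Let $v(w)$ be the value of (6) for $B=(1-\rho)J$. Uniform probabilities show that $v(w)\le\rho/(1-\rho)$, with equality at $w^\circ$. Hence the *effective pruning ratio*

$$\rho_{\rm eff}(w)=\frac{v(w)}{1+v(w)}$$

is at most $\rho$.

### B. The Estimator

Take $s\in(0,1]$ and $c\in(0,1)$ such that

$$c^{-2}-1\ge v(w)+s, \tag{7}$$

and put $\beta=s(1-\rho)^2/6$. Let $(p,\tau)$ solve (6) for the smaller budget $B=(1-\rho-3\beta)J$. Define $y_j\ge0$ by

$$y_j^2=\frac{|w_j|(\tau-|w_j|)^+}{c^{-2}-1}.$$

For $u\in[-c,c]$, define two laws for the $j$-th weight, where $\pm$ is a fair random sign:

$$\nu_j:\ uw_j\pm\sqrt{1-u^2}\,y_j,\qquad\quad \mu_j:\ \begin{cases}\dfrac{uw_j}{p_j}\pm y_j\sqrt{\dfrac{1-u^2/c^2}{p_j}},&\text{w.p. }p_j,\\ 0,&\text{w.p. }1-p_j.\end{cases} \tag{8}$$

The law $\nu_j$ extends to $u=1$, where it returns $w_j$. The law $\mu_j$ prunes. Their first two moments agree. We mix them as $(1-t)\mu_j+t\nu_j$, sample at small $t$, and extrapolate to $(u,t)=(1,1)$. Because the moments agree, the extrapolation in $t$ costs almost nothing.

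Fix integers $n,d\ge1$ and constants $a_1\in(0,a)$ and $\Lambda\ge2$. Let $t_l=\beta l/d$ for $0\le l\le d$. Let $\kappa_l$ be the value at $1$ of the Lagrange basis polynomial of the node $t_l$. Let $u_i=c\cos\frac{(2i+1)\pi}{2n+2}$ for $0\le i\le n$. For a precision $\varepsilon$, let $\lambda$ solve the linear program

$$V=\min_{\lambda\in\mathbb R^{n+1}}\ \varepsilon\|\lambda\|_1+\sum_{k=0}^ne^{-a_1k}\Big|1-\sum_i\lambda_iT_k(u_i)\Big|. \tag{9}$$

Put $W=\|\lambda\|_1\|\kappa\|_1$ and $r(t)=1-(1-t)/\Lambda$.

**Algorithm 1** (Query and Weight Vector at $w$)

1. If $W=0$, return $x=m=Z=0$. Otherwise draw $(i,l)$ with probability $|\lambda_i\kappa_l|/W$, and set $u=u_i$, $t=t_l$.
2. Independently for each $j$, draw $X_j$ from $\nu_j$ with probability $t$, and from $\mu_j$ otherwise. Mark $j$ unless the second branch of $\mu_j$ was used.
3. Draw independent Bernoulli($\beta$) variables $b_j$, and also mark each $j$ with $b_j=1$. Let $m$ indicate the marked set.
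4. Set $x=r(t)X$ and $Z=\operatorname{sign}(\lambda_i\kappa_l)(W/\beta)\,b$.
5. If $(x,m)$ satisfies (1), return $(x,m,Z)$. Otherwise return $x=m=Z=0$.

The server sends $(x,m)$ and multiplies the upload entrywise by $Z$, which vanishes outside the mask. Drawing a query takes $O(J\log J)$ operations. The device performs only its usual gradient computation and rounding.

**Theorem 3.** *Fix $a>0$, $0<\bar\rho\le\rho<1$, and $0<\gamma<\omega(\bar\rho)$. There is $C=C(a,\rho,\bar\rho,\gamma)$ with the following property. For $0<\varepsilon\le1/2$ and $J\ge C\ln(1/\varepsilon)$, the parameters of Algorithm 1 can be chosen, with $n,d\le C\ln(1/\varepsilon)$, so that*

$$\big\|\mathbb E[Z\odot f(x)]-f(w)\big\|\le C\varepsilon^{\omega(\bar\rho)-\gamma},\qquad\|Z\|_\infty\le C\varepsilon^{\omega(\bar\rho)-\gamma-1} \tag{10}$$

*for every $w\in\mathbb B$ with $\rho_{\rm eff}(w)\le\bar\rho$ and every holomorphic $f:\mathcal D_a\to\mathbb C^J$ with $\|f\|\le1$.*

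*Proof:* See Appendix C.

The choice $\bar\rho=\rho$ covers all of $\mathbb B$.

**Remark 2.** The order of the condition on $J$ is necessary for (10). For a large constant $A=A(a)$, the loss $A^{-J}\prod_j(Jx_j^2)$ satisfies Assumption 1. Its gradient vanishes at every pruned model and has norm $2JA^{-J}$ at $w^\circ$.

### C. Polynomial Losses

Let $\mathcal R_n(w)$ be the supremum of $|P(w)|$ over real polynomials $P$ of degree at most $n$ with $|P|\le1$ on all pruned models.

**Theorem 4.** *Fix $n\ge1$ and $\rho\in(0,1)$. As $J\to\infty$, uniformly over unit vectors $w$,*

$$\mathcal R_n(w)=T_n\Big(\frac1{\sqrt{1-\rho_{\rm eff}(w)}}\Big)+o(1).$$

*Moreover, $\sup_{w\in\mathbb B}\mathcal R_n(w)\to T_n(1/\sqrt{1-\rho})$.*

*Proof:* See Appendix D.

Thus, in high dimension, recovering a polynomial loss of degree $n$ from its values on pruned models loses $\log_2T_n(1/\sqrt{1-\rho})$ bits in the worst case, whatever the precision.

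## V. Evaluation of the Exchange Rate

**Proposition 1.** *With $\theta=\arcsin\sqrt\rho$,*

$$0\le\frac4\pi\arctan\big(e^{-\pi\theta/(2a)}\big)-\omega(\rho)\le\frac8\pi e^{-\pi(\pi-\theta)/(2a)}.$$

*Proof:* See Appendix E.

For $a=1/2$, this gives the following values.

| $\rho$ | 0.01 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| $\omega(\rho)$ | 0.80 | 0.44 | 0.24 | 0.11 |

For small $a$, pruning costs little while $\theta$ is well below $a$. Beyond that point, the value of a bit decays exponentially in $\theta/a$.

## VI. Conclusion

For analytic losses on a ball and sufficiently many weights, learning from pruned models has the same error exponent as continuing a function of one variable from $[-\sqrt{1-\rho},\sqrt{1-\rho}]$ to the point $1$. This determines the nearest-rounding floor and the convex stochastic rate. For non-convex losses, we obtain a polynomial number of uploads but do not determine its optimal exponent. The constants are large and not optimized, and we make no empirical claim about Algorithm 1.

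## Appendix A: Proof of Theorem 1

Write $\omega_k=\omega(\rho_k)$. The constant $C$ may change from line to line.

*Upper bound.* Apply Theorem 3 to device $k$ with $\bar\rho=\rho=\rho_k$ and $\varepsilon=\varepsilon_k$. Let $\hat g_k$ be its upload multiplied entrywise by $Z$.

The upload has norm at most $1+\delta_k\le2$. Stochastic rounding adds no bias. Nearest rounding adds a bias of at most $\delta_k\sup\|Z\|_\infty$, and in that case $\delta_k\le\varepsilon_k$. Hence

$$\|\mathbb E\hat g_k-\nabla F_k(w)\|\le C\varepsilon_k^{\omega_k-\gamma},\qquad\|\hat g_k\|\le C\varepsilon_k^{\omega_k-\gamma-1}. \tag{11}$$

Run $N=\max_kN_k$ rounds. In each round, select device $k$ independently with probability $N_k/N$, and set

$$\hat g=\frac1K\sum_{k\text{ selected}}\frac N{N_k}\hat g_k.$$

Its bias is at most $C\mathcal E_-$. By Minkowski's inequality and $N_k^{-1/2}\le\varepsilon_k$, its root mean square is at most $G=C\sqrt N\,\mathcal E_-$.

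Run projected gradient descent from $w_1=0$ with step $\eta=1/(G\sqrt N)$. For a minimizer $w_*$,

$$\|w_{i+1}-w_*\|^2\le\|w_i-w_*\|^2-2\eta\langle\hat g,w_i-w_*\rangle+\eta^2\|\hat g\|^2 .$$

Sum over $i$, take expectations, and use convexity. The average iterate has expected excess loss at most $G/\sqrt N+2C\mathcal E_-$, as required.

*Lower bound: a function of one variable.* Fix $k$, and let $I$ and $h$ be as in Definition 1 for $\rho_k$. Map $E_a\setminus I$ conformally by $\Phi$ onto an annulus $1<|\zeta|<R$, with $I$ corresponding to the unit circle and $\Phi(1)>0$. Then $h=1-\ln|\Phi|/\ln R$. By uniqueness, $\Phi(\bar z)=\overline{\Phi(z)}$.

The imaginary part of $Y=(\Phi+1/\Phi)/2$ tends to zero at $I$. By Schwarz reflection, $Y$ extends holomorphically across the interior of $I$. It is bounded, so it also extends across the endpoints. Moreover, $Y(I)\subset[-1,1]$.

Let $\ell$ be the least positive integer with $R^{-2\ell}\le\varepsilon_k$, so that $R^{-2\ell}\ge\varepsilon_k/R^2$. Put

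$$H=R^{-\ell}T_\ell(Y)=\frac{\Phi^\ell+\Phi^{-\ell}}{2R^\ell}.$$

This function is real on $[-1,1]$. It satisfies $|H|\le1$ on $E_a$ and $|H|\le R^{-\ell}$ on $I$. For $\sqrt{1-\rho_k}<u\le1$, we have $\Phi(u)>1$, and hence $H(u)\ge\frac12R^{-\ell h(u)}$.

Choose $\alpha>0$, the same for all devices, such that $[1-2\alpha,1]$ lies to the right of $I$ and $h\le\omega_k+\gamma$ on it. Let $b_0=1/(8\sqrt K\cosh a)$, and define

$$\varphi_k(u)=b_0\int_0^uH(\zeta)^2\,d\zeta .$$

Then $\varphi_k$ is nondecreasing on $[-1,1]$, and

$$|\varphi_k|\le\tfrac18\text{ on }E_a,\qquad|\varphi_k|\le b_0\varepsilon_k\text{ on }I,\qquad\varphi_k(1-\alpha)\ge C^{-1}\varepsilon_k^{\omega_k+\gamma}. \tag{12}$$

*Two instances.* Every interval $[A/4,A]$ with $A>0$ contains a point within $\delta_k/4$ of $\delta_k\mathbb Z$. Indeed, take $A/4$ if $A<\delta_k$, and $\delta_k\lfloor A/\delta_k\rfloor$ otherwise. Let $\sigma_k$ be such a point for $A=\varphi_k(1-\alpha)/2$.

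For $\iota\in\{0,1\}$, define losses by

$$\nabla F_k^\iota(x)=\big(-\sigma_k+\iota\,\varphi_k(\langle x,w^\circ\rangle)\big)w^\circ. \tag{13}$$

They are convex and satisfy Assumption 1, since the scalar factor has modulus at most $3/16$.

By Cauchy–Schwarz, every query to device $k$ has $|\langle x,w^\circ\rangle|\le\sqrt{1-\rho_k}$. At such a query, the scalar factors of the two instances differ by at most $b_0\varepsilon_k$. We choose the stochastic gradients in one of two ways.

- If device $k$ uses nearest rounding and $\varepsilon_k=\delta_k$, give it exact gradients. Both scalar factors lie within $3\delta_k/8$ of the same multiple of $\delta_k$. The entries of $w^\circ$ equal $1/\sqrt J$ and the grid step is $\delta_k/\sqrt J$. Thus the two uploads coincide.
- Otherwise $\varepsilon_k=N_k^{-1/2}$. Let the stochastic gradient be $\pm w^\circ$ with mean (13), and reveal it to the server. The relative entropy between its two laws is at most their $\chi^2$ divergence, which is at most $2b_0^2/N_k$.

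By the chain rule, the relative entropy between the two transcripts is at most $2Kb_0^2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Put $\bar\sigma=\frac1K\sum_k\sigma_k$ and $\hat u=\langle\hat w,w^\circ\rangle$. The excess loss in instance $0$ is $\bar\sigma(1-\hat u)$. In instance $1$, the derivative along $w^\circ$ is at least $\bar\sigma$ on $[1-\alpha,1]$. The excess loss there is therefore at least $\bar\sigma(\hat u-1+\alpha)^+$.

Consider the event $\hat u\ge1-\alpha/2$ and its complement. In one of the instances, the expected excess loss is at least $\frac12\cdot\frac78\cdot\frac{\alpha\bar\sigma}2$. By (12), this is at least $C^{-1}\mathcal E_+$. ∎

## Appendix B: Proof of Theorem 2

By Cauchy's estimate, $\nabla F$ is $L$-Lipschitz on $\mathbb B$ with $L=L(a)$. Run $S=\lceil\mathcal E_-^{-2}\rceil$ Frank–Wolfe steps of size $\eta=S^{-1/2}$.

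At each step, average $\lceil\varepsilon_k^{-2}\rceil$ fresh estimates $\hat g_k$ for each device, and let $\hat g$ be the mean over devices. By (11) and the orthogonality of martingale differences, $\mathbb E\|\hat g-\nabla F(w)\|\le C\mathcal E_-$.

Let $\hat x$ minimize $\langle\hat g,\cdot\rangle$ over $\mathbb B$, and put $w^+=w+\eta(\hat x-w)$. Then

$$F(w^+)\le F(w)-\eta\operatorname{Gap}(w)+2\eta\|\hat g-\nabla F(w)\|+2L\eta^2 .$$

The oscillation of $F$ on $\mathbb B$ is at most $2$. A uniformly chosen iterate therefore has expected gap at most $(2+2L)/\sqrt S+2C\mathcal E_-$. This proves the upper bound.

The lower bound follows from Appendix A. Its instances are convex, so the gap dominates the excess loss. Their transcripts coincide for any number of uploads. ∎

## Appendix C: Proof of Theorem 3

We first analyze the random model of Algorithm 1 under condition (7). Put $M=4/((1-\rho)\sqrt s)$ and $\xi_j=X_j-uw_j$.

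**Lemma 1.** *We have $\|y\|\le1$ and $y_j\le M/\sqrt J$. For $|u|\le c$, under both $\mu_j$ and $\nu_j$,*

$$\mathbb E\xi_j=0,\qquad\mathbb E\xi_j^2=(1-u^2)y_j^2,\qquad|\xi_j|\le M/\sqrt J .$$

*For $|u|\le c$ and $t\in[0,\beta]$, the pair produced by Steps 2–4 violates (1) with probability at most $2e^{-c_0J}$, where $c_0=c_0(\rho,s,\Lambda)>0$.*

*Proof:* Scale the optimal probabilities for the budget $(1-\rho)J$ by the factor $(1-\rho-3\beta)/(1-\rho)$. Since $3\beta\le(1-\rho)/2$, the objective in (6) increases by at most

$$(1+v(w))\frac{3\beta}{1-\rho-3\beta}\le\frac{6\beta}{(1-\rho)^2}=s .$$

The optimal value for the smaller budget is $\sum_j|w_j|(\tau-|w_j|)^+$. Thus (7) gives $\|y\|\le1$.

If $p_j\in\{0,1\}$, then $y_j=0$ and $\xi_j=0$. Otherwise $|w_j|/p_j=\tau$ and $y_j^2\le y_j^2/p_j\le\tau^2/s$. Together with $\tau\le2/((1-\rho)\sqrt J)$, this gives the bounds on $y_j$ and $|\xi_j|$.

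Both laws have mean $uw_j$. The variance under $\mu_j$ is

$$u^2w_j^2(p_j^{-1}-1)+y_j^2(1-u^2/c^2)=(1-u^2)y_j^2 ,$$

which is also the variance under $\nu_j$.

The mask has independent entries with total mean at most $\sum_jp_j+2\beta J\le(1-\rho-\beta)J$. By Hoeffding's inequality, it is too large with probability at most $e^{-2\beta^2J}$.

Finally, $\mathbb E\|X\|^2\le1$, and $X_j^2$ ranges over an interval of length at most $4M|w_j|/\sqrt J+M^2/J$. The squares of these lengths sum to at most $(32M^2+2M^4)/J$. By Hoeffding's inequality again, $\|X\|^2\le1+1/\Lambda$ except with probability exponentially small in $J$. On this event, $\|x\|^2\le(1-\frac1{2\Lambda})^2(1+\frac1\Lambda)\le1$. ∎

For a scalar or vector polynomial $P$ and $|u|\le c$, define

$$\Psi(u,t)=\int P(r(t)X)\prod_jd\big((1-t)\mu_j+t\nu_j\big)(X_j).$$

This is a polynomial in $t$, so it is defined for complex $t$.

**Lemma 2.** *Let $\deg P\le n$, and let $\|P(z)\|\le\Gamma$ for all complex $z$ with $\|z\|\le2(M+2)$. If $J\ge(8eM\Lambda)^2n$, then $\|\Psi(u,t)\|\le2\Gamma$ for $|t|\le\Lambda$.*

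*Proof:* Here $|r(t)|\le2$. Expand $\Psi=\sum_St^{|S|}I_S$, where $I_S$ integrates $P(r(t)X)$ against $\nu_j-\mu_j$ for $j\in S$ and against $\mu_j$ elsewhere. Since $\|X\|\le1+M$, we have $\|I_\emptyset\|\le\Gamma$.

Let $|S|=k\ge1$, and fix the coordinates outside $S$. On the polydisc $|\xi_j|\le k^{-1/2}$, $j\in S$, the argument of $P$ has norm at most $2(M+2)$. By Cauchy's estimate, the coefficient of $\prod_{j\in S}\xi_j^{i_j}$ has norm at most $\Gamma\prod_{j\in S}k^{i_j/2}$.

By Lemma 1, the integral of $\xi_j^i$ against $\nu_j-\mu_j$ vanishes for $i\le2$. For $i\ge3$, its modulus is at most $2y_j^2(M/\sqrt J)^{i-2}$. Hence $I_S=0$ if $k>n$. If $k\le n$,

$$\|I_S\|\le\Gamma\prod_{j\in S}\Big(2ky_j^2\sum_{i\ge1}\big(M\sqrt{k/J}\big)^i\Big)\le\Gamma\prod_{j\in S}\big(4kM\sqrt{n/J}\,y_j^2\big).$$

Now $\sum_{|S|=k}\prod_{j\in S}y_j^2\le1/k!$ and $k^k/k!\le e^k$. The sets of size $k$ therefore contribute at most $\Gamma(4eM\Lambda\sqrt{n/J})^k\le\Gamma2^{-k}$. Summing over $k$ proves the lemma. ∎

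Let $y'$ have independent entries $\pm y_j$. At $t=1$,

$$\Theta(u):=\Psi(u,1)=\mathbb E\,P\big(uw+\sqrt{1-u^2}\,y'\big). \tag{14}$$

Odd powers of the square root cancel by symmetry. Thus $\Theta$ extends to a polynomial of degree at most $n$, and $\Theta(1)=P(w)$.

We now prove the theorem. Write $\omega=\omega(\bar\rho)$. All constants depend only on $(a,\rho,\bar\rho,\gamma)$. The constant in $J\ge C\ln(1/\varepsilon)$ is chosen last.

*Step 1: Parameters.* Let $h$ be as in Definition 1 for $\bar\rho$. Choose $\sigma<1$ so close to $1$ that $1/\sigma\in E_a$ and $h(1/\sigma)\ge\omega-\gamma/3$. Set

$$c=\sigma\sqrt{1-\bar\rho},\qquad s=\min\{1,\ c^{-2}-(1-\bar\rho)^{-1}\}.$$

Then (7) holds whenever $\rho_{\rm eff}(w)\le\bar\rho$.

Choose $a_1<a_2<a$ with $\sigma E_a\subset E_{a_1}$. Let $\omega_1$ be the harmonic measure of $[-c,c]$ in $E_{a_1}\setminus[-c,c]$, evaluated at $1$. The maximum principle gives $\omega_1\ge h(1/\sigma)\ge\omega-\gamma/3$.

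*Step 2: Dimension-free polynomial approximation.* Choose a bounded convex open set $U\supset[0,1]$ such that $\zeta E_{a_2}\subset E_a$ for all $\zeta\in U$. Let $\psi$ map the unit disc conformally onto $U$, with $\psi(0)=0$ and $\psi(r_1)=1$ for some $r_1\in(0,1)$.

For $z\in\mathcal D_{a_2}$, the map $\zeta\mapsto f(\psi(\zeta)z)$ is bounded by $1$ on the disc. Its $k$-th Taylor coefficient has norm at most $1$. Because $\psi(0)=0$, this coefficient is a polynomial in $z$ of degree at most $k$.

Truncate the series at degree $n=\lceil C_1\ln(1/\varepsilon)\rceil$ and evaluate it at $r_1$. For large $C_1$, this gives a polynomial $P$ with

$$\|P-f\|\le\frac{r_1^{n+1}}{1-r_1}\le\varepsilon^2\quad\text{on }\mathcal D_{a_2}. \tag{15}$$

The domain $\mathcal D_{a_2}$ contains the open complex ball of radius $\sinh a_2$. The maximum principle on complex lines gives $\|P(z)\|\le2\max\{1,\|z\|/\sinh a_2\}^n$. Hence

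$$\|P(z)\|\le\Gamma:=\varepsilon^{-C_2}\quad\text{for }\|z\|\le2(M+2)+2\cosh a .$$

The constant $C_2$ does not depend on $\Lambda$.

*Step 3: Extrapolation in $t$.* The Lagrange formula gives

$$1\le\|\kappa\|_1\le\sum_{l=0}^d\frac{(d/\beta)^d}{l!\,(d-l)!}\le(2e/\beta)^d .$$

Take $d=\lceil\gamma\ln(1/\varepsilon)/(3\ln(2e/\beta))\rceil$, so that $\|\kappa\|_1\le(2e/\beta)\varepsilon^{-\gamma/3}$. Since $d$ is at least a constant times $\ln(1/\varepsilon)$, we can fix a constant $\Lambda\ge2$ with $\Gamma\Lambda^{-d}\le\varepsilon^2$.

By Lemma 2 and Cauchy's estimate, $\Psi(u,\cdot)$ differs from its Taylor polynomial of degree $d$ by at most $2\Gamma\Lambda^{-d}$ on $|t|\le1$. Lagrange extrapolation is exact for that polynomial. Therefore

$$\Big\|\sum_l\kappa_l\Psi(u,t_l)-\Theta(u)\Big\|\le4\varepsilon^2\|\kappa\|_1\qquad(|u|\le c). \tag{16}$$

*Step 4: A bound for $\Theta$ on the ellipse.* Choose $\beta_1>0$ with $\sqrt{1+\beta_1}\,E_{a_1}\subset E_{a_2}$. Let $|\operatorname{Im}\phi|<a_1$ and $z=w\cos\phi+y'\sin\phi$, so that $\Theta(\cos\phi)=\mathbb EP(z)$.

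For a real unit vector $v$, we have $\langle z,v\rangle=A\cos(\phi-\phi_0)$ with $\phi_0$ real and

$$A^2=\langle w,v\rangle^2+\langle y',v\rangle^2\le1+|\langle w,y'\rangle| .$$

The inequality follows by bounding the largest eigenvalue of the Gram matrix of $w$ and $y'$.

If $|\langle w,y'\rangle|\le\beta_1$, then $z\in\mathcal D_{a_2}$ and $\|P(z)\|\le2$. By Hoeffding's inequality, the opposite event has probability at most $2e^{-\beta_1^2J/(2M^2)}$. On that event, $\|z\|\le2\cosh a$ and $\|P(z)\|\le\Gamma$.

For $J\ge C\ln(1/\varepsilon)$, we obtain $\|\Theta\|\le3$ on $E_{a_1}$. Bernstein's coefficient bound [19, Thm. 8.1], applied to each scalar projection, gives

$$\Theta=\sum_{k=0}^n\Theta_kT_k,\qquad\|\Theta_k\|\le6e^{-a_1k}. \tag{17}$$

*Step 5: Extrapolation in $u$.* By linear programming duality, $V$ in (9) is the maximum of $Q(1)$ over real polynomials $Q=\sum_{k\le n}Q_kT_k$ with $|Q_k|\le e^{-a_1k}$ and $|Q(u_i)|\le\varepsilon$ for all $i$.

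Such a polynomial satisfies $|Q|\le n+1$ on $E_{a_1}$. By discrete orthogonality at the nodes $u_i$, its coefficients in the basis $T_k(u/c)$ have modulus at most $\varepsilon$ for $k=0$ and at most $2\varepsilon$ otherwise. So $|Q|\le(2n+1)\varepsilon$ on $[-c,c]$.

The maximum principle for the subharmonic function $\ln|Q|$, that is, the two-constants theorem [20], yields $V\le(2n+1)\varepsilon^{\omega_1}$. From (9) and (17),

$$\Big\|\sum_i\lambda_i\Theta(u_i)-P(w)\Big\|\le6V\le C\varepsilon^{\omega-\gamma},\qquad W\le\frac V\varepsilon\|\kappa\|_1\le C\varepsilon^{\omega-\gamma-1}. \tag{18}$$

*Step 6: Conclusion.* The bound on $Z$ follows from $\|Z\|_\infty\le W/\beta$.

In $\mathbb E[Z\odot f(x)]$, first replace $f$ by $P$. By (15), this costs at most $W\varepsilon^2/\beta$. Next omit the rejection in the last step of Algorithm 1. By Lemma 1, this costs at most $2W\Gamma e^{-c_0J}/\beta\le W\varepsilon^2/\beta$.

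Since $b$ is independent of $(i,l,X)$, the resulting expectation is $\sum_{i,l}\lambda_i\kappa_l\Psi(u_i,t_l)$. Combining (15), (16), and (18) gives

$$\|\mathbb E[Z\odot f(x)]-f(w)\|\le(4+2/\beta)W\varepsilon^2+6V+\varepsilon^2\le C\varepsilon^{\omega-\gamma}.\qquad∎$$

## Appendix D: Proof of Theorem 4

Recall that $(1-\rho_{\rm eff}(w))^{-1}=1+v(w)$.

*Lower bound.* Let $\|w\|=1$, and let $(p,\tau)$ solve (6) for $B=(1-\rho)J$. Put $z_j=w_j/p_j$ on the support of $w$, and $z_j=0$ elsewhere. Then $\langle z,w\rangle=1+v(w)$. For every set $S$ with $|S|\le B$,

$$\sum_{j\in S}z_j^2\le\sum_j(z_j^2-\tau^2)^++B\tau^2=\sum_jp_jz_j^2=1+v(w).$$

Thus $P(x)=T_n\big(\langle z,x\rangle/\sqrt{1+v(w)}\big)$ is bounded by $1$ on pruned models. It takes the value $T_n(\sqrt{1+v(w)})$ at $w$.

*Upper bound.* Let $\deg P\le n$ and $|P|\le1$ on pruned models, and put $A=\max_{\mathbb B}|P|$. Fix $s\in(0,1]$ and $\Lambda\ge2$. For $w\in\mathbb B$, take $c=(1+v(w)+s)^{-1/2}$.

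Every complex vector lies in the complexification of a real plane, and all norms on bivariate polynomials of degree at most $n$ are equivalent. Lemma 2 therefore applies for large $J$ with $\Gamma=C_3A$, where $C_3$ depends only on $(n,\rho,s)$.

For $|u|\le c$, Cauchy's estimate gives $|\Psi(u,1)-\Psi(u,0)|\le4\Gamma/\Lambda$. Lemma 1 gives $|\Psi(u,0)|\le1+2\Gamma e^{-c_0J}$. So for all large $J$, uniformly in $w$ and $P$, we have $|\Theta|\le1+5C_3A/\Lambda$ on $[-c,c]$.

A polynomial of degree at most $n$ that is bounded by $1$ on $[-c,c]$ has modulus at most $T_n(1/c)$ at $1$, by Chebyshev's extremal inequality. Hence

$$|P(w)|=|\Theta(1)|\le T_n\big(\sqrt{1+v(w)+s}\big)\,(1+5C_3A/\Lambda). \tag{19}$$

The first factor is at most $A_0=T_n(\sqrt{1+(1-\rho)^{-1}})$. For $\Lambda\ge10C_3A_0$, maximizing (19) over $w$ gives $A\le2A_0$. Substitute this bound into (19). Let $J\to\infty$, then $\Lambda\to\infty$, and then $s\to0$. This proves the upper bound uniformly on $\mathbb B$.

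The last assertion of the theorem follows because $v$ is maximized at the unit vector $w^\circ$. ∎

## Appendix E: Proof of Proposition 1

Consider $h(\cos\phi)$. It shows that $\omega(\rho)$ is the probability that planar Brownian motion from $0$ hits $[\theta,\pi-\theta]+\pi\mathbb Z$ before leaving the strip $|\operatorname{Im}\phi|<a$.

Enlarge this target to the two real half-lines $|\phi|\ge\theta$. The map $\phi\mapsto\tanh^2(\pi\phi/(4a))$ sends the strip onto the unit disc. The half-lines are the preimage of $[r,1)$, where $r=\tanh^2(\pi\theta/(4a))$. The harmonic measure of this slit at $0$ is [20]

$$\frac2\pi\arcsin\frac{1-r}{1+r}=\frac4\pi\arctan\big(e^{-\pi\theta/(2a)}\big).$$

This proves the first inequality.

A path that hits the enlarged target but not the original one must reach one of the lines $\operatorname{Re}\phi=\pm(\pi-\theta)$ inside the strip. The probability of reaching a given line is the harmonic measure of the end of a half-strip, which equals $\frac4\pi\arctan(e^{-\pi(\pi-\theta)/(2a)})$. A union bound and $\arctan x\le x$ prove the second inequality. ∎
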